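\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Cin}{\mathbf{C}_{\mathrm{in}}}
\newcommand{\Cout}{\mathbf{C}_{\mathrm{out}}}
\newcommand{\Ea}{E_{\mathrm{avg}}}
\newcommand{\Em}{E_{\mathrm{max}}}
\newcommand{\Cs}{C_{\mathrm{sum}}}
\newcommand{\vn}{v^{\mathrm{n}}}
\newcommand{\vp}{v^{\mathrm{p}}}

\begin{document}

\title{How Much Reliability Can Negligible Cooperation Buy?\\
Exact Error Exponents Near Capacity for a Class of Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A facilitator that sends a negligible number of bits to the encoders of a discrete multiple access channel cannot change its average-error sum-capacity. This paper shows that it can change the exponent of the average error probability. We consider two-user channels with finite alphabets and positive transition probabilities. With negligible cooperation through a facilitator that knows both messages, the average- and maximal-error reliability functions equal the same single-letter expression near every boundary point of the capacity region with positive rates. Without cooperation, we prove that the random coding exponent of Liu and Hughes is the exact average-error reliability function near every boundary point that time division cannot reach and at which neither user has its largest rate. This converse assumes a channel matrix with linearly independent rows and one further nondegeneracy condition. Both hold for almost every channel with at least as many outputs as input pairs. For almost every such channel whose sum-capacity exceeds both single-user capacities, one facilitator bit strictly increases the reliability function near the sum-capacity. The factor gained by negligible cooperation can be arbitrarily large.
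\end{abstract}

\section{Introduction}

The reliability function of a channel is the best exponent with which the error probability can decay at a given rate. For a point-to-point channel, it is known at all rates between the critical rate and capacity \cite{SGB}. For the multiple access channel (MAC), the average-error capacity region has been known for over fifty years \cite{Ahlswede,Liao}, but the reliability function has remained open even at rates close to the boundary. One difficulty is that two encoders acting separately cannot control which of their codewords are sent together. An error may be caused by unusual noise or by an unusual pair of codewords.

Cooperation addresses the second cause. Noorzad, Effros, and Langberg \cite{NEL} ask whether a negligible amount of it can make a network more reliable. In their model, a cooperation facilitator (CF) hears from both encoders and replies before transmission begins. They show that a CF with both messages and arbitrarily small output rates closes the gap between the maximal- and average-error capacity regions. Maximal-error capacity can therefore jump when the output rates leave zero. They leave the corresponding question for average error open, and later show that the average-error sum-capacity of a discrete MAC has no such jump \cite{NLE}.

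Here we show that under average error there is a jump in the reliability function. To prove this, we must bound the performance of every code that does not use the CF.

Our main result, Theorem \ref{thm:none}, does so exactly. For a MAC with positive transition probabilities, linearly independent rows, and one further generic property, the random coding exponent of Liu and Hughes \cite{LH} is the reliability function throughout a neighborhood of each boundary point that lies beyond time division and gives neither user its largest rate. Theorem \ref{thm:neg} finds the reliability function under negligible cooperation near the boundary, for positive rates and any MAC with positive transition probabilities. The two formulas differ only in whether unusual codeword pairs are allowed. Theorem \ref{thm:bit} gives a condition under which one CF bit already yields a strict gain, however small the positive rates into the CF are. Proposition \ref{prop:factor} computes the factor gained by negligible cooperation near the sum-capacity.

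Achievable exponents for the MAC appear in the work of Gallager \cite{Gallager}, Pokorny and Wallmeier \cite{PW}, Liu and Hughes \cite{LH}, and Nazari, Anastasopoulos, and Pradhan \cite{NazariLower}. Haroutunian \cite{Haroutunian} gives a sphere-packing bound. Nazari, Pradhan, and Anastasopoulos \cite{NazariMax,NazariAvg} sharpen it by restricting the joint type that dominates a code. For channels with additive structure, single-user exponents carry over to the MAC \cite{HKE}. As far as we know, no earlier converse matches the Liu--Hughes exponent on an open set of channels and rates at which cooperation helps. Such a converse has to count codeword pairs that form an exponentially small fraction of the code.

The closest work on cooperation is by Kosut, Effros, and Langberg \cite{KEL}. At a fixed error probability, they show that one CF bit improves on the best second-order sum-rate then known without cooperation. Our codes use their idea of choosing among several independent codebooks, and their two variances reappear in Proposition \ref{prop:factor}. Second-order weighted sum-rates without cooperation are studied in \cite{SecondOrder}. Results at a fixed error probability do not determine the exponent at a fixed rate. The same is true of the infinite slope of sum-capacity in the cooperation rate \cite{Unbounded}, and of the link between edge removal and strong converses \cite{KK}, which concerns rates outside the capacity region.

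Section \ref{sec:model} defines the network and the exponents. Section \ref{sec:results} states the results, and Section \ref{sec:proofs} proves them.

\section{Model}\label{sec:model}

Let $W(y|x_1,x_2)$ be a memoryless MAC with finite alphabets $\X_1,\X_2,\Y$, where $|\X_i|\geq2$. Throughout the paper we assume that $W$ is \emph{positive}, that is,
\[
w:=\min_{x_1,x_2,y}W(y|x_1,x_2)>0.
\]
Logarithms are natural. For a rate pair $\R=(R_1,R_2)$, put $R_3=R_1+R_2$. The index $i$ ranges over $\{1,2\}$ and the index $k$ over $\{1,2,3\}$.

We use the network of \cite{NEL}. At blocklength $n$, encoder $i$ has one of $M_i=\lceil\exp(nR_i)\rceil$ messages. It exchanges finitely many rounds of information with the CF, sending at most $nC^i_{\mathrm{in}}$ nats and receiving at most $nC^i_{\mathrm{out}}$ nats in total. Its codeword is a function of its message and what it has received. The decoder sees only the channel output and must recover both messages. The CF has \emph{full access} if $C^i_{\mathrm{in}}>R_i$ for both $i$. A \emph{$K$-signal code} uses one round, in which the CF sends the same element of $\{1,\dots,K\}$ to both encoders.

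Let $P^{(n)}_{e,\mathrm{avg}}$ be the least average error probability of any code. The reliability function is
\[
\Ea(\R;\Cin,\Cout)=\liminf_{n\to\infty}-\frac1n\log P^{(n)}_{e,\mathrm{avg}}.
\]
We write $\Ea(\R)$ for its value at $\Cout=\mathbf0$, which does not depend on $\Cin$. For a CF with full access, the reliability function under \emph{negligible cooperation} is
\[
\Ea^+(\R)=\lim_{\delta\downarrow0}\Ea(\R;\Cin,(\delta,\delta)).
\]
Define $\Em^+(\R)$ in the same way using maximal error.

We next introduce the single-letter quantities. A \emph{design} is a distribution $P(u,x_1,x_2)=P(u)P(x_1|u)P(x_2|u)$, where $u$ ranges over any finite set. A \emph{mixture} of designs places them on disjoint sets of values of $u$. A \emph{coupling} of $P$ is a distribution $\tau(u,x_1,x_2)$ with the same $(U,X_1)$ and $(U,X_2)$ marginals as $P$. Given a coupling $\tau$ and a test channel $V(y|u,x_1,x_2)$, define, under the joint distribution $\tau V$,
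\begin{align*}
\iota(\tau)&=I(X_1;X_2|U)=D(\tau\|P), & I_1(\tau,V)&=I(X_1;Y|X_2,U),\\
I_3(\tau,V)&=I(X_1,X_2;Y|U), & I_2(\tau,V)&=I(X_2;Y|X_1,U).
\end{align*}
Write $I_k(P)=I_k(P,W)$. The capacity region $\mathscr C$ without cooperation consists of the pairs that satisfy $R_k\leq I_k(P)$ for all $k$ and some $P$ \cite{Ahlswede,Liao}. Let $C_i=\max_PI_i(P)$ and $\Cs=\max_PI_3(P)$. The \emph{time-division triangle} has vertices $(0,0)$, $(C_1,0)$, and $(0,C_2)$.

For $K\in\{1,2,\dots,\infty\}$, set
\[
A^K(\tau,V)=K\iota(\tau)+D(V\|W|\tau),\qquad B_k(\tau,V)=\iota(\tau)+I_k(\tau,V),
\]
and
\begin{equation}\label{eq:EK}
E^K(\R,P)=\min_k\min_{\tau,V}\Big[A^K(\tau,V)+\big(B_k(\tau,V)-R_k\big)^+\Big],
\qquad E^K(\R)=\sup_PE^K(\R,P).
\end{equation}
When $K=\infty$, only $\tau=P$ is allowed, and $A^\infty=D(V\|W|P)$. The function $E^1$ is the Liu--Hughes exponent. Note that $E^K(\R,P)>0$ if and only if $R_k<I_k(P)$ for all $k$. Also, $E^K$ is Lipschitz in $\R$. It is positive in the interior of $\mathscr C$ and vanishes at boundary points with positive rates.

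\section{Results}\label{sec:results}

Subsection \ref{sub:ach} gives the achievable exponents. Subsections \ref{sub:none} and \ref{sub:neg} give matching converses without cooperation and with negligible cooperation. Subsection \ref{sub:gain} compares the two.

\subsection{Achievable Exponents}\label{sub:ach}

A random codeword pair has joint type $\tau$ with probability about $\exp(-n\iota(\tau))$. If the CF chooses the least dependent of $K$ pairs, then all $K$ must be unusual before an unusual pair is sent.

\begin{prop}\label{prop:ach}
Let $K$ be finite. If the CF has full access, then $K$-signal codes achieve average-error exponent $E^K(\R,P)$ for every design $P$.

More generally, let $\mathcal U_0$ be a set of values of $u$, and put $\iota_0(\tau)=\sum_{u\in\mathcal U_0}P(u)I(X_1;X_2|U=u)$. If $C^i_{\mathrm{in}}>KP(\mathcal U_0)\log|\X_i|$ for both $i$, then $K$-signal codes achieve the exponent obtained from $E^K(\R,P)$ by replacing $K\iota$ with $\iota+(K-1)\iota_0$.
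\end{prop}

The case $K=1$ is the theorem of Liu and Hughes. The proof appears in Subsection \ref{pf:ach}.

\subsection{Reliability Without Cooperation}\label{sub:none}

We call a positive MAC \emph{nondegenerate} if it satisfies the following conditions.
\begin{itemize}
\item[(N1)] The $|\X_1||\X_2|$ rows $W(\cdot|x_1,x_2)$ are linearly independent.
\item[(N2)] Whenever $x_1\neq x_1'$ and $x_2\neq x_2'$, some $y$ satisfies
\[
W(y|x_1,x_2)W(y|x_1',x_2')\neq W(y|x_1,x_2')W(y|x_1',x_2).
\]
\end{itemize}
If $|\Y|\geq|\X_1||\X_2|$, these channels form an open set of full Lebesgue measure. We call a boundary point $\R^\circ$ of $\mathscr C$ \emph{admissible} if
\[
R_1^\circ<C_1,\qquad R_2^\circ<C_2,\qquad \frac{R_1^\circ}{C_1}+\frac{R_2^\circ}{C_2}>1.
\]
Both rates of an admissible point are positive.

\begin{thm}[Reliability without cooperation]\label{thm:none}
Let $W$ be nondegenerate and let $\R^\circ$ be admissible. Then for every $\R$ in some neighborhood of $\R^\circ$,
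\[
\Ea(\R)=E^1(\R).
\]
\end{thm}

The proof is completed in Subsection \ref{pf:none}, and we outline it here. A code that beats $E^1$ must have fewer harmful pairs than a random code. We measure how far each codebook is from random by passing it through a weak auxiliary channel. Let $d$ be the per-letter divergence of the result from a product distribution. By (N1), the decoder can simulate this auxiliary channel, and so the code loses $d$ in sum-rate.

We then show that a code with small $d$ has nearly as many harmful pairs as a random code (Lemma \ref{lem:count}). At exponent $\beta$, the pairs it avoids are worth at most $O(\beta^{1/16}d)$ in rate. The gain and the loss are both proportional to $d$. For small $\beta$ the loss is the larger one, whatever the value of $d$. This is why the theorem gives an equality on a whole neighborhood.

\subsection{Reliability Under Negligible Cooperation}\label{sub:neg}

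The next result needs neither (N1) nor (N2), and its range of rates is explicit.

\begin{thm}[Reliability under negligible cooperation]\label{thm:neg}
Let $W$ be positive. If
\begin{equation}\label{eq:range}
\sqrt{2E^\infty(\R)}<w\min\{R_1,R_2\},
\end{equation}
then
\[
\Ea^+(\R)=\Em^+(\R)=E^\infty(\R).
\]
Condition \eqref{eq:range} holds near every boundary point of $\mathscr C$ with positive rates.
\end{thm}

The proof is given in Subsection \ref{pf:neg}.

\subsection{The Gain From Cooperation}\label{sub:gain}

Under $PW$, let $Q_1$, $Q_2$, and $Q_3$ be the conditional distributions of $Y$ given $(U,X_2)$, $(U,X_1)$, and $U$, respectively. Put $\ell_k=\log(W/Q_k)$ and
\begin{align*}
\ell_k^{\mathrm n}&=\ell_k-\E[\ell_k|U,X_1,X_2],\\
\ell_k^{\mathrm p}&=\E[\ell_k|U,X_1,X_2]-\E[\ell_k|U,X_1]-\E[\ell_k|U,X_2]+\E[\ell_k|U].
\end{align*}
The \emph{noise variance} is $\vn_k(P)=\E(\ell_k^{\mathrm n})^2$, and the \emph{pairing variance} is $\vp_k(P)=\E(\ell_k^{\mathrm p})^2$.

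\begin{thm}[The benefit of one bit]\label{thm:bit}
Let $W$ be nondegenerate and let $\R^\circ$ be admissible. Suppose $\vp_3(P)>0$ for every design with $I_k(P)\geq R_k^\circ$ for all $k$. Then for every $\Cin\in\mathbb R^2_{>0}$, there are $\eta>0$ and a neighborhood of $\R^\circ$ in which $2$-signal codes achieve average-error exponent at least $(1+\eta)\Ea(\R)$.

In particular, at each interior point $\R$ of $\mathscr C$ in this neighborhood, $\Ea(\R;\Cin,\Cout)$ is discontinuous at $\Cout=\mathbf0$.
\end{thm}

The hypotheses of Theorems \ref{thm:none} and \ref{thm:bit} hold generically in the following sense.

\begin{cor}\label{cor:generic}
Fix alphabets with $|\Y|\geq|\X_1||\X_2|$. The following hold for Lebesgue-almost every $W$.

(a) Unless $\mathscr C$ is the time-division triangle, $\Ea=E^1$ near every boundary point with positive rates.

(b) If $\Cs>\max\{C_1,C_2\}$, then the conclusion of Theorem \ref{thm:bit} holds at every $\R^\circ\in\mathscr C$ with $R_3^\circ=\Cs$.
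\end{cor}

When only the sum-rate constraint is tight, the gain has a simple form.

\begin{prop}\label{prop:factor}
Let $W$ be nondegenerate, and suppose a unique product distribution $p$ achieves $\Cs$. Let $R_3^\circ=\Cs$ and $0<R_i^\circ<I_i(p)$ for both $i$. Write $\vn=\vn_3(p)$ and $\vp=\vp_3(p)$. As $\R\to\R^\circ$ with $g=\Cs-R_3>0$,
\[
\Ea(\R)\sim\frac{g^2}{2(\vn+\vp)},\qquad \Ea^+(\R)\sim\frac{g^2}{2\vn}.
\]
The limiting ratio $1+\vp/\vn$ is unbounded over such channels with binary inputs and four outputs.
\end{prop}

Here $\vp$ and $\vn$ are the variances $V_1$ and $V_2$ of \cite{KEL}. The last three results are proved in Subsections \ref{pf:bit}--\ref{pf:factor}.

\section{Proofs}\label{sec:proofs}

The letters $c$ and $L$ denote positive constants that may change from line to line. These constants, and those implicit in $O(\cdot)$, may depend on $W$ and on fixed parameters such as $\R^\circ$ and $K$. They never depend on $n$, on the design, or on the number of values of $u$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Standard facts about types are taken from \cite{CK}.

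\subsection{Proposition \ref{prop:ach} (Achievable exponents)}\label{pf:ach}

Approximate the $(U,X_i)$ marginals of $P$ by types, and fix a sequence $u^n$ of the corresponding type. By compactness, this approximation costs nothing in the limiting exponent. For each message $m_i$ and each signal $s\in\{1,\dots,K\}$, draw a codeword independently and uniformly from the conditional type class given $u^n$.

Each encoder tells the CF the entries of its $K$ codewords at the times with $u_t\in\mathcal U_0$. With full access it sends its message instead, and $\mathcal U_0$ contains every $u$. The CF returns a signal whose codeword pair has the least empirical $\iota_0$. The decoder finds the triple $(m_1,m_2,s)$ with the least empirical entropy $H(X_1,X_2|Y,U)$.

Fix the true messages and a signal $s$. The probability that pair $s$ and its channel output have joint type $\tau V$ is at most $\exp(-n[\iota(\tau)+D(V\|W|\tau)])$, up to a polynomial factor. For $s$ to be chosen, each of the other $K-1$ pairs of the true messages must have empirical $\iota_0$ at least $\iota_0(\tau)$. This event is independent of pair $s$ and its output, and contributes a factor $\exp(-n(K-1)\iota_0(\tau))$.

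Now condition on that event. A triple with a wrong message uses at most one codeword from those $K-1$ pairs. By symmetry, one member of a pair is independent of the joint type of the pair. Hence all untransmitted codewords in a wrong triple remain independent and uniform.

A wrong triple that shares only the transmitted second codeword ties or beats the true triple with probability at most
\[
\exp\big(-n[H(X_1|U)-H(X_1|X_2,Y,U)]\big)=\exp(-nB_1),
\]
up to a polynomial factor. The other two cases give $\exp(-nB_2)$ and $\exp(-nB_3)$. The numbers of such triples are at most $M_1$, $M_2$, and $KM_1M_2$. Truncating the union bounds at one and summing over $s$ and the types proves the proposition. The argument holds for any $M_i=\exp(nR_i+o(n))$.

\subsection{Theorem \ref{thm:neg} (Reliability under negligible cooperation)}\label{pf:neg}

\emph{Achievability.} By compactness, $E^K(\R,P)\to E^\infty(\R,P)$ as $K\to\infty$. Thus Proposition \ref{prop:ach} gives $\Ea^+\geq E^\infty$. To pass to maximal error, we use a variant of the argument in \cite{NEL,Willems}.

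Let $N=\lceil\log_2M_1M_2\rceil+1$. Take a $K$-signal code with $2NM_1$ and $M_2$ messages and average error $P_e$. Divide the first message set into $2N$ groups of size $M_1$, and keep $N$ groups whose average error is at most $2P_e$. In each of them, at least half of the message pairs have error at most $4P_e$. Call these pairs good.

Map $(m_1,m_2)$ into each kept group by independent uniform cyclic shifts of both coordinates. All $N$ images fail to be good with probability at most $2^{-N}$. Hence some choice of shifts gives every pair a good image. The CF names a group containing such an image and sends the original signal for that image. The decoder learns the group from the first message and undoes the shifts. This uses $KN=O(n)$ signals, so $\Em^+\geq E^\infty$.

\emph{Converse.} Both of our converses use the following change of measure. Put $M_3=M_1M_2$.

\begin{lem}\label{lem:fano}
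Consider a code without cooperation with $\log M_3=O(n)$. Let $\Gamma$ be a set of at least $M_3\exp(-n\kappa)$ message pairs whose codewords have joint type $\tau$ with a fixed $u^n$. Suppose that the mean error over $\Gamma$ is at most $\exp(-n[D(V\|W|\tau)+\eta])$, where $\eta>0$ is fixed. Then
\[
\frac1n\log M_k\leq\kappa+I_k(\tau,V)+o(1).
\]
For $k=3$, one may subtract $\frac1nD(P_{Y^n}\|\prod_tQ(\cdot|u_t))$ from the right side. Here $Y^n$ is the output of $V$ for a uniform pair in $\Gamma$, and $Q$ is the distribution of $Y$ given $U$ under $\tau V$.
\end{lem}

\begin{proof}
For each pair in $\Gamma$, the log-likelihood ratio of $V$ to $W$ has mean $nD(V\|W|\tau)$ and variance $O(n)$ under $V$. By Chebyshev's inequality, the mean error over $\Gamma$ under $V$ is at most $O(1/(n\eta^2))+\exp(-n\eta/2)$.

A uniform pair in $\Gamma$ has entropy at least $\log M_3-n\kappa$. Given the other message, message $i$ has entropy at least $\log M_i-n\kappa$. Fano's inequality and subadditivity of entropy give the three bounds. Finally, since all pairs have the same type, the mutual information between the pair and $Y^n$ is exactly $nI_3(\tau,V)-D(P_{Y^n}\|\prod_tQ(\cdot|u_t))$.
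\end{proof}

We first remove the positive part in \eqref{eq:EK}. Suppose $\beta=E^\infty(\R,P)$ satisfies $\sqrt{2\beta}<w\min_iR_i$, and let $(k,V)$ attain it. We claim that
\begin{equation}\label{eq:critical}
I_k(P,V)\leq R_k.
\end{equation}
Otherwise, let $Q$ be the conditional output distribution that appears in $I_k(P,V)$, and replace $V$ by $(1-\lambda)V+\lambda Q$. By convexity, $I_k$ decreases by at least $\lambda R_k$. The right derivative of the divergence at $\lambda=0$ is
\[
\E_P\sum_y(Q-V)\log\frac VW\leq\E_P\sum_yQ\log\frac VW\leq\frac1w\E_P\|V-W\|_1\leq\frac{\sqrt{2\beta}}w<R_k,
\]
where we use Pinsker's inequality. This contradicts minimality and proves \eqref{eq:critical}.

Now suppose that $\Ea^+(\R)>E^\infty(\R)+4\eta$ for some $\eta>0$. Decrease $\eta$ if necessary, and apply \eqref{eq:critical} at the rates $\R-(\eta,\eta)$. By \eqref{eq:range}, every design $P$ then has a pair $(k,V)$ with
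\begin{equation}\label{eq:test}
D(V\|W|P)\leq E^\infty(\R)+2\eta,\qquad I_k(P,V)\leq R_k-\eta.
\end{equation}

Consider an optimal code with $\Cout=(\delta,\delta)$ and average error $P_e$. There is a set $\Gamma_0$, containing a fraction $q\geq\frac12\exp(-2n\delta)$ of all message pairs, on which the CF outputs are constant and every error probability is at most $2P_e$. Fixing these outputs gives encoders without cooperation.

We next find a large subset of $\Gamma_0$ whose joint type is close to a design. This step plays the role of Dueck's wringing lemma \cite{Dueck}, and we carry it out by dependent random choice \cite{FS}. Draw $m_1,m_2^1,\dots,m_2^N$ independently and uniformly, where $N$ is now a large constant. By Jensen's inequality, all $N$ pairs $(m_1,m_2^r)$ lie in $\Gamma_0$ with probability at least $q^N$. The empirical distribution of the codewords always satisfies
\[
\sum_{r=1}^NI(X_1;X_2^r|X_2^1,\dots,X_2^{r-1})\leq\log|\X_1|.
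\]
Thus for some $r$, with probability at least $q^N/N$, we have $(m_1,m_2^r)\in\Gamma_0$ and the $r$th term is at most $\log|\X_1|/N$. Fix $m_2^1,\dots,m_2^{r-1}$ so that this probability does not decrease. Let $u_t$ list the $t$th letters of their codewords.

Selecting one joint type $\tau$ now gives a set $\Gamma\subseteq\Gamma_0$ with
\[
|\Gamma|\geq M_3\exp(-2nN\delta-o(n)),\qquad \iota(\tau)\leq\log|\X_1|/N.
\]
Let $P$ be the design with the marginals of $\tau$, and choose $(k,V)$ as in \eqref{eq:test}. By Pinsker's inequality, $\|\tau-P\|_1=O(N^{-1/2})$. Each row of $V$ has divergence at most $\log(1/w)$ from $W$. Conditional entropies of $Y$ have a modulus of continuity that depends only on $|\Y|$. So for large $N$, replacing $P$ by $\tau$ changes both quantities in \eqref{eq:test} by at most $\eta/2$.

Lemma \ref{lem:fano} now gives $R_k\leq2N\delta+R_k-\eta/2$, which is false for small $\delta$. Hence $\Ea^+\leq E^\infty$. Since $\Em^+\leq\Ea^+$, the proof is complete.

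\subsection{Lemmas \ref{lem:tilt} and \ref{lem:balance} (Properties of the exponents)}

For $0<\rho\leq1$, define
\begin{equation}\label{eq:Psi}
\Psi_k^K(\rho,P)=\min_{\tau,V}\big[B_k(\tau,V)+A^K(\tau,V)/\rho\big].
\end{equation}
The minimization separates over $u$, so $\Psi_k^K$ is affine under mixtures of designs. Since $z^+\geq\rho z$, any $\rho_1,\rho_2,\rho_3\in(0,1]$ satisfy
\begin{equation}\label{eq:dual}
E^K(\R,P)\geq\min_k\rho_k\big(\Psi_k^K(\rho_k,P)-R_k\big).
\end{equation}

\begin{lem}\label{lem:tilt}
(a) Put $v=\vn_k(P)+\vp_k(P)/K$. For small $\rho$,
\[
\Psi^K_k(\rho,P)=I_k(P)-\rho v/2+O(\rho^2).
\]
Moreover, some $(\tau,V)$ has $A^K=\rho^2v/2+O(\rho^3)$ and $B_k=I_k(P)-\rho v+O(\rho^2)$.

(b) Fix $c_0>0$. For every sufficiently small $\beta>0$ and every $P$ with $I_k(P)\geq c_0$, there is a $\rho\in[c\sqrt\beta,L\sqrt\beta]$ for which the minimizer $(\tau^*,V^*)$ in $\Psi^1_k(\rho,P)$ has $A^1=\beta$. Let $h=\tau^*/P$, let $Q$ be the conditional output distribution in $I_k(\tau^*,V^*)$, and let $\ell=\log(W/Q)$. On the support of $P$,
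\[
|\ell|\leq\log(1/w),\qquad |h-1|\leq L\rho,\qquad |V^*-W|\leq L\rho,
\]
and there are functions $f_1,f_2$ such that
\begin{equation}\label{eq:stationary}
\log\frac{hV^*}W=-\frac{\rho}{1+\rho}\,\ell+f_1(u,x_1)+f_2(u,x_2).
\end{equation}
\end{lem}

\begin{proof}
Write $S=\tau V$. We have $A^K=(K-1)\iota+D(S\|PW)$ and $B_k=\min_QD(S\|PQ)$, where $Q$ has the same conditioning variables as $Q_k$. Thus $A^K+\rho B_k$ is continuous and strictly convex in $S$. Its minimizer is unique and continuous in $\rho\geq0$. The minimizer is positive wherever $PW$ is, since otherwise a move toward $PW$ has derivative $-\infty$.

Define $h,Q,\ell$ from this minimizer, and put $s=\rho/(1+\rho)$. The Lagrange conditions state that
\[
(K+\rho)\log h+(1+\rho)\log(V^*/W)+\rho\ell
\]
is a function of $(u,x_1)$ plus a function of $(u,x_2)$. For $K=1$, this is \eqref{eq:stationary}. For every $K$, we obtain
\[
V^*=W^{1-s}Q^s/Z,\qquad Z=\sum_yW^{1-s}Q^s\leq1.
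\]
When $K=\infty$, the same formula follows by varying $V$ alone, and $h=1$.

Since $Q$ is an average of rows of $V^*$, we have $Q\geq w^{1-s}Q^s$, and hence $Q\geq w$. Therefore $|\ell|\leq\log(1/w)$, and both $\log Z$ and $\log(V^*/W)$ are $O(\rho)$. For fixed $u$, the Lagrange conditions also give
\[
h(x_1,x_2)h(x_1',x_2')=\exp(O(\rho))\,h(x_1,x_2')h(x_1',x_2).
\]
Averaging over $(x_1',x_2')$ under $P(\cdot,\cdot|u)$ yields $h=\exp(O(\rho))$.

It therefore suffices to minimize over $S=PW(1+\phi)$ with $|\phi|\leq L\rho$. Write $\phi=\phi^{\mathrm p}+\phi^{\mathrm n}$, where $\phi^{\mathrm p}=\E[\phi|U,X_1,X_2]$ and expectations are under $PW$. The marginal constraints say that $\E[\phi^{\mathrm p}|U,X_i]=0$ for both $i$. Taylor expansion gives
\[
A^K=\tfrac K2\E(\phi^{\mathrm p})^2+\tfrac12\E(\phi^{\mathrm n})^2+O(\rho^3),
\]
with $\phi^{\mathrm p}=0$ and the first term absent when $K=\infty$.

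The difference $B_k-\E_S\ell_k$ equals $D(S\|PW)$ minus the divergence between the conditional output distributions. By data processing, it lies between $0$ and $D(S\|PW)$. Hence
\[
B_k=I_k(P)+\E[\phi^{\mathrm p}\ell_k^{\mathrm p}]+\E[\phi^{\mathrm n}\ell_k^{\mathrm n}]+O(\rho^2).
\]
The resulting quadratic is minimized by $\phi^{\mathrm p}=-\rho\ell_k^{\mathrm p}/K$ and $\phi^{\mathrm n}=-\rho\ell_k^{\mathrm n}$. This proves (a).

For (b), each input pair has an output with $\ell_k\leq0$. Thus $\vn_k(P)\geq wI_k(P)^2\geq wc_0^2$. At the minimizer, Pinsker's inequality and (a) give
\[
I_k(P)-L\sqrt{A^1}\leq\E_S\ell_k\leq B_k\leq\Psi_k^1\leq I_k(P)-c\rho.
\]
So $c\rho^2\leq A^1\leq L\rho^2$ for small $\rho$, and continuity gives the required $\rho$.
\end{proof}

Now let $W$ be nondegenerate and let $\R^\circ$ be admissible. There are $c_0>0$ and a neighborhood $\mathcal N$ of $\R^\circ$ such that for $\R\in\mathcal N$, we have $2c_0\leq R_i\leq C_i-2c_0$ and
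\begin{equation}\label{eq:slack}
I_k(P)\geq R_k-c_0\ \text{ for all }k\quad\Longrightarrow\quad I_i(P)\geq R_i+2c_0\ \text{ for some }i.
\end{equation}
To see this, note that the triples $(I_1(P),I_2(P),I_3(P))$ form a compact set. If \eqref{eq:slack} failed for every $c_0$ and $\mathcal N$, some design would have $I_i(P)=R_i^\circ$ for both $i$ and $I_3(P)\geq R_3^\circ$. Then
\[
I(X_1;X_2|Y,U)=I_1(P)+I_2(P)-I_3(P)\leq0.
\]
By (N2), one input is then constant for each $u$. This places $\R^\circ$ in the time-division triangle, a contradiction.

Given $\beta$ and $\rho_1,\rho_2,\rho_3$, define the \emph{margins}
\[
\mu_k(P)=\Psi^1_k(\rho_k,P)-\beta/\rho_k-R_k.
\]
By \eqref{eq:dual}, $E^1(\R,P)\geq\beta+\min_k\rho_k\mu_k(P)$. The next lemma trades a surplus in the third margin for small deficits in the other two.

\begin{lem}\label{lem:balance}
There is a constant $L_0$ with the following property. Let $\R\in\mathcal N$, let $I_k(P)\geq R_k-c_0$ for all $k$, and let every $\rho_k$ and $\beta/\rho_k$ be sufficiently small. Suppose that numbers $\nu_k\geq\mu_k(P)$ and $a\in[0,1/L_0]$ satisfy
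\[
\nu_1\geq-a,\qquad\nu_2\geq-a,\qquad\nu_3\geq L_0a.
\]
Then some design $P'$ and some $\lambda\in[0,1/2]$ satisfy $(1-\lambda)\nu_k+\lambda\mu_k(P')\geq0$ for all $k$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:tilt}(a), every design has $\mu_k\geq I_k-R_k-c_0$. Suppose that \eqref{eq:slack} holds with $i=2$; the other case is symmetric. Then $\nu_2\geq c_0$. Choose $P'$ with $I_1(P')=C_1$, so that $\mu_1(P')\geq c_0$ and $\mu_2(P'),\mu_3(P')\geq-L$. With $\lambda=a/c_0$, the three combinations are at least
\[
0,\qquad c_0/2-La/c_0,\qquad L_0a/2-La/c_0.
\]
For large $L_0$, we have $\lambda\leq1/2$ and all three are nonnegative.
\end{proof}

\subsection{Lemma \ref{lem:regular} (Regular subcodes)}

We now define the auxiliary channel, which we call a \emph{probe}. Fix a design and a small constant $\epsilon>0$. Given $u$ and a letter $x\in\X_i$, the probe of user $i$ produces two independent outputs $G\in\mathbb R^{\X_i}$ and $Z\in\X_i$. The density of $G$ with respect to standard Gaussian measure is
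\[
r_{u,x}(g)=1+\epsilon\Big(\sin g_x-\sum_{x'}P(x'|u)\sin g_{x'}\Big).
\]
The output $Z$ is a copy of $x$ with probability $\epsilon$, and is uniform otherwise. Let $\Omega_{u,x}$ be the distribution of $(G,Z)$, and let $\Omega_u=\sum_xP(x|u)\Omega_{u,x}$. Under $\Omega_u$, the vector $G$ is standard Gaussian.

For $V$ close to $W$, either probe can be simulated from $u$ and the output of $V$. Indeed, by (N1), there are uniformly bounded functions $\psi_{u,x}$ with
\[
\sum_yV(y|u,x_1,x_2)\psi_{u,x}(y)=\mathbf1\{x_i=x\}.
\]
Let $\Omega^0$ be the product of standard Gaussian measure and the uniform distribution on $\X_i$. The density of $\Omega_{u,x}$ with respect to $\Omega^0$ is $1+O(\epsilon)$. Thus for small $\epsilon$, the map
\begin{equation}\label{eq:simulate}
y\longmapsto\Omega^0+\sum_x\psi_{u,x}(y)(\Omega_{u,x}-\Omega^0)
\end{equation}
is a channel. Its composition with $V$ is the probe. We fix such an $\epsilon$, which depends only on $W$.

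Suppose that, for each $i$, all codewords of user $i$ have the same joint type with a sequence $u^n$. These types define a design $P$. For a distribution $\pi$ on the messages of user $i$, apply the probe to each codeword letter. Let $D_i(\pi)$ be the divergence of the result from $\prod_t\Omega_{u_t}$, and let $D_i$ be its value for uniform $\pi$. Put
\[
d=\max\{D_1,D_2\}/n.
\]
Then $0\leq d\leq L$. Let $\mathbf e_x$ be the indicator vector of the letter $x$. For a uniform message, let $\mathbf x_i\in\mathbb R^{n|\X_i|}$ have blocks $\mathbf e_{X_{it}}-P_{X_i|U}(\cdot|u_t)$. We call the code \emph{$\delta$-regular} if, for both $i$,
\begin{align}
\|\E\,\mathbf x_i\mathbf x_i^T\|&\leq\delta n,\label{eq:reg1}\\
D_i(\pi)&\geq D_i-L\log n\quad\text{for every }\pi.\label{eq:reg2}
\end{align}

\begin{lem}\label{lem:regular}
For every $\delta>0$ there is a constant $N_\delta$ such that the following holds for large $n$. Every code without cooperation has a $\delta$-regular subcode that keeps at least a fraction $n^{-N_\delta}$ of each message set, and for which $u_t$ takes at most $N_\delta$ values.
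\end{lem}

\begin{proof}
We use an energy increment argument, as in \cite{FK}. Start with a constant sequence $u^n$, and repeat the following three steps.

First, restrict each codebook to its most common joint type with $u^n$.

Second, for each user, let $\bar\Omega$ be the distribution of the probe outputs for a uniform message. Let $\chi(m)$ be the expectation of $\log(d\bar\Omega/d\prod_t\Omega_{u_t})$ given message $m$. If $\pi$ induces the output distribution $\Omega^\pi$, then
\[
D_i(\pi)=D(\Omega^\pi\|\bar\Omega)+\E_\pi\chi.
\]
Since $|\chi|\leq Ln$, a fraction at least $1/(Ln)$ of the messages have $\chi$ in one interval $[b,b+1]$. Keep these messages. Every $\pi$ on them has $D_i(\pi)\geq b$. The uniform one has $\Omega^\pi\leq Ln\bar\Omega$, and so has $D_i(\pi)\leq b+1+\log(Ln)$. This gives \eqref{eq:reg2}.

Third, stop if \eqref{eq:reg1} holds for both users. Otherwise it fails for some $i$. For an independent copy $\mathbf x'$ of $\mathbf x_i$,
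\[
\E\langle\mathbf x_i,\mathbf x'\rangle^2=\operatorname{tr}\big[(\E\,\mathbf x_i\mathbf x_i^T)^2\big]>\delta^2n^2.
\]
Since $|\mathbf x_i|^2\leq n$, some fixed value of $\mathbf x'$ has $\langle\mathbf x_i,\mathbf x'\rangle^2\geq\delta^2n^2/2$ for at least a fraction $\delta^2/2$ of the messages. Keep these messages. Append to each $u_t$ the $t$th letter of the codeword of $\mathbf x'$, and return to the first step.

Consider the energy $\sum_i\sum_uP(u)|P_{X_i|U}(\cdot|u)|^2$, which is at most $2$. When $u^n$ is refined, the term of user $i$ increases by $|\Pi\mathbf x_i|^2/n$. Here $\mathbf x_i$ is the old vector of any surviving codeword, and $\Pi$ projects onto the vectors whose $t$th block depends only on the new $u_t$. The vector $\mathbf x'$ has this form, so the increase is at least $\delta^2/2$. The other user's term does not decrease. There are therefore at most $4/\delta^2$ refinements, and each step keeps an inverse polynomial fraction of the messages.
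\end{proof}

For a regular code and $V$ close to $W$, apply \eqref{eq:simulate} to the two distributions in the last part of Lemma \ref{lem:fano}. Data processing and \eqref{eq:reg2} show that their divergence is at least $nd-L\log n$. The conclusion of that lemma thus becomes
\begin{equation}\label{eq:fanod}
\frac1n\log M_k\leq\kappa+I_k(\tau,V)-d\,\mathbf1\{k=3\}+o(1).
\end{equation}
This is a form of the principle that good codes have nearly memoryless outputs \cite{PV}.

\subsection{Lemma \ref{lem:count} (Counting unusual codeword pairs)}

The following lemma is the main step of the converse.

\begin{lem}\label{lem:count}
Consider a $\delta$-regular code from Lemma \ref{lem:regular}, with design $P$ and with $n$ large in terms of $\delta$. Let $\tau^*=hP$ be a coupling with $|h-1|\leq\theta$, where $\theta\geq0$ is below a constant depending only on $W$. Let $j(u,x_1,x_2)$ satisfy $|j|\leq\log(1/w)$. Then there is a joint type $\tau$ such that
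\begin{equation}\label{eq:stat}
|\E_\tau j-\E_{\tau^*}j|\leq L\big(\theta\sqrt d+\sqrt\theta\,d+\sqrt\delta\big),
\end{equation}
and such that the fraction of message pairs of type $\tau$ is at least $\exp(-n\kappa)$, where
\begin{equation}\label{eq:kappa}
\kappa=\E_\tau\log h+L\big(\theta^{3/2}d+\sqrt\delta\big).
\end{equation}
\end{lem}

Reverse hypercontractivity has been used to count codeword pairs for the binary adder channel \cite{AKKN}. Our application needs the coefficient of $d$ in \eqref{eq:kappa} to be $o(\theta)$. That centering should permit this is suggested by the improved Gaussian reverse hypercontractivity of Nakamura and Tsuji \cite{NT}, although we do not use their inequality.

We use two published facts. The first is Talagrand's inequality \cite{Talagrand}, which is applied to multiuser converses in \cite{PWu}. It states that a random vector $G$ with divergence $D$ from standard Gaussian measure can be coupled to a standard Gaussian $\xi$ with $\E|G-\xi|^2\leq2D$. The second concerns jointly Gaussian vectors with identity covariances and cross-covariance $\Lambda$. Their maximal correlation is $\|\Lambda\|$ \cite{Gebelein,Witsenhausen}.

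\begin{proof}
\emph{Step 1: Decomposing each codeword.} We treat each user separately and omit the index $i$. Draw a uniform message and the probe outputs $(G,Z^n)$, where $G=(G_1,\dots,G_n)$. By Talagrand's inequality, there is a standard Gaussian $\xi$ such that $\omega=G-\xi$ satisfies $\E|\omega|^2\leq2nd$. Take $\xi$ conditionally independent of the message and $Z^n$ given $G$. We call this collection of variables the user's \emph{side}.

Call a random vector $\mathbf b$ on one side \emph{small} if
\[
\E|\mathbf b|^2\leq Lnd\qquad\text{and}\qquad\|\E\,\mathbf b\mathbf b^T\|\leq L\delta n.
\]
Given the message, $G$ has mean $\epsilon e^{-1/2}\mathbf x$ and independent blocks with bounded covariance. By \eqref{eq:reg1}, $\omega$ is small once $n\geq1/\delta$.

Let $q_u(g)$ be the vector with entries $P(x|u)r_{u,x}(g)$. This is the single-letter posterior of the input given $G=g$, and it is uniformly Lipschitz in $g$. Put
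\[
\widehat Z_t=\frac1\epsilon\Big(\mathbf e_{Z_t}-\frac{1-\epsilon}{|\X|}\mathbf1\Big),
\qquad \overline Z_t=\E[\widehat Z_t|G,Z^{t-1}].
\]
Then $\mathbf x=\mathbf a+\mathbf b+\mathbf n$, where
\[
\mathbf a_t=q_{u_t}(\xi_t)-P(\cdot|u_t),\qquad
\mathbf b_t=\overline Z_t-q_{u_t}(\xi_t),\qquad
\mathbf n_t=(\mathbf e_{X_t}-\widehat Z_t)+(\widehat Z_t-\overline Z_t).
\]
All these blocks are bounded, and those of $\mathbf a$ are independent and centered.

Given the message and $(G,\xi)$, the first part of $\mathbf n$ has independent centered blocks. Given $(G,\xi)$, the second part is a martingale difference sequence. Hence
\begin{equation}\label{eq:noise}
\|\E[\mathbf n\mathbf n^T|\xi]\|\leq L.
\end{equation}

Under $\prod_t\Omega_{u_t}$, the conditional mean of $\widehat Z_t$ given $(G,Z^{t-1})$ is $q_{u_t}(G_t)$. The chain rule for divergence and Pinsker's inequality therefore give
\[
\sum_t\E|\overline Z_t-q_{u_t}(G_t)|^2\leq Lnd.
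\]
Together with the Lipschitz bound, this gives $\E|\mathbf b|^2\leq Lnd$. Since $\mathbf b=\mathbf x-\mathbf a-\mathbf n$, it follows from \eqref{eq:reg1} and \eqref{eq:noise} that $\mathbf b$ is small.

\emph{Step 2: Coupling the sides.} Set $h=1$ outside the support of $P$. Let $\Lambda$ be the block diagonal matrix whose $t$th block has entries
\[
\operatorname{arsinh}\big(e\,[h(u_t,x_1,x_2)-1]/\epsilon^2\big).
\]
Then $\|\Lambda\|\leq L\theta\leq1/2$. Let $T(\xi_1,\xi_2)$ be the density of a pair of standard Gaussian vectors with cross-covariance $\Lambda$, relative to an independent pair. It is a product $\prod_tT_t$.

Standard Gaussians with correlation $r$ satisfy $\E[\sin\xi\sin\xi']=e^{-1}\sinh r$. For each $u$, the matrix $h-1$ has zero row and column means under $P$. It follows that, for independent standard Gaussian vectors $g_1,g_2$,
\begin{equation}\label{eq:factor}
\E\big[r_{u_t,x_1}(g_1)\,r_{u_t,x_2}(g_2)\,T_t(g_1,g_2)\big]=h(u_t,x_1,x_2).
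\end{equation}

Join the two sides by giving them density $T(\xi_1,\xi_2)$ relative to their product distribution. Each side keeps its own distribution, and
\[
\text{side 1}\;-\;\xi_1\;-\;\xi_2\;-\;\text{side 2}
\]
is a Markov chain. By the maximal correlation bound and the Cauchy--Schwarz inequality, vector-valued functions $F_1,F_2$ of the two sides satisfy
\begin{equation}\label{eq:maxcorr}
\big|\E\langle F_1,F_2\rangle-\langle\E F_1,\E F_2\rangle\big|\leq L\theta\sqrt{\E|F_1|^2\,\E|F_2|^2}.
\end{equation}

Call an estimate \emph{likely} if it holds with probability at least $0.95$. We claim that for small vectors $\mathbf b_1,\mathbf b_2$ on the two sides and any fixed matrix $J$, it is likely that
\begin{equation}\label{eq:bilinear}
|\mathbf b_1^TJ\mathbf b_2|\leq Ln\|J\|\big(\sqrt\theta\,d+\sqrt\delta\big).
\end{equation}
To prove this, replace $\mathbf b_i$ by zero when $|\mathbf b_i|^2>100\,\E|\mathbf b_i|^2$. This changes the pair with probability at most $0.02$, and the new vectors are still small. Apply \eqref{eq:maxcorr} to the matrices $\mathbf b_1\mathbf b_1^T$ and $J\mathbf b_2\mathbf b_2^TJ^T$ with the trace inner product. This gives
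\[
\E(\mathbf b_1^TJ\mathbf b_2)^2\leq L\|J\|^2\big(\delta n\cdot nd+\theta n^2d^2\big).
\]
Since $d\leq L$, Markov's inequality proves the claim.

\emph{Step 3: The joint type.} Let $J$ be block diagonal with blocks $j(u_t,\cdot,\cdot)$, so that $\|J\|\leq L$. The blocks of $\mathbf x_i$ sum to zero over each set $\{t:u_t=u\}$. Thus
\[
\sum_tj(u_t,X_{1t},X_{2t})=n\E_Pj+\mathbf x_1^TJ\mathbf x_2.
\]
We split $\mathbf x_1^TJ\mathbf x_2$ into six terms.
\begin{itemize}
\item The terms $\mathbf n_1^TJ\mathbf x_2$ and $(\mathbf a_1+\mathbf b_1)^TJ\mathbf n_2$ have second moment $O(n)$, by \eqref{eq:noise} and the Markov chain.
\item The term $\mathbf a_1^TJ\mathbf a_2$ is a sum of $n$ independent bounded variables. By \eqref{eq:factor}, its mean is $n(\E_{\tau^*}j-\E_Pj)$.
\item Given side 1, the blocks of $\mathbf a_2$ are independent. By \eqref{eq:maxcorr}, their conditional mean $\bar{\mathbf a}_2$ satisfies $\E|\bar{\mathbf a}_2|^2\leq L\theta^2n$. Hence $\E|\mathbf b_1^TJ\mathbf a_2|\leq L(n\theta\sqrt d+\sqrt n)$. The term $\mathbf a_1^TJ\mathbf b_2$ is symmetric.
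\item The term $\mathbf b_1^TJ\mathbf b_2$ is bounded by \eqref{eq:bilinear}.
\end{itemize}
So six likely estimates together imply that the joint type of the two codewords satisfies \eqref{eq:stat}.

\emph{Step 4: The density.} Put $\xi=(\xi_1,\xi_2)$ and $\omega=(\omega_1,\omega_2)$. Let $\Sigma$ be the covariance of $\xi$, and let $H=\Sigma^{-1}-I$. Then
\[
\log T(\xi_1,\xi_2)-\log T(G_1,G_2)=\omega^TH\xi+\tfrac12\omega^TH\omega.
\]
The cross-covariance of $H\xi$ and $\xi$ is $I-\Sigma$, whose two diagonal blocks vanish. Thus the $i$th part of $H\xi$ is independent of $\xi_i$, and hence of side $i$. It follows that $\E(\omega^TH\xi)^2=O(n)$. Furthermore,
\[
\tfrac12\omega^TH\omega\leq-\omega_1^T\Lambda\omega_2+L\theta^2|\omega|^2.
\]
Apply \eqref{eq:bilinear} to $\omega_1^T\Lambda\omega_2$, and Markov's inequality to $(\omega^TH\xi)^2$ and $|\omega|^2$. These three likely estimates give
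\begin{equation}\label{eq:density}
T(\xi_1,\xi_2)\leq\exp(n\kappa_0)\,T(G_1,G_2),\qquad\kappa_0=L\big(\theta^{3/2}d+\sqrt\delta\big).
\end{equation}

Let $\mathcal E$ be the event that all nine estimates hold, so that $\Pr(\mathcal E)\geq1/2$. For a message pair of joint type $\tau$, \eqref{eq:density} and \eqref{eq:factor} give
\[
\Pr\big(\mathcal E\text{ occurs and this pair is drawn}\big)\leq\frac{\exp(n\kappa_0)}{M_1M_2}\prod_th(u_t,x_{1t},x_{2t})
=\frac{\exp(n[\kappa_0+\E_\tau\log h])}{M_1M_2}.
\]
There are polynomially many joint types, so one of them occurs together with $\mathcal E$ with inverse polynomial probability. This type satisfies \eqref{eq:stat}. Summing the last bound over its message pairs gives \eqref{eq:kappa} for large $n$.
\end{proof}

\subsection{Theorem \ref{thm:none} (Reliability without cooperation)}\label{pf:none}

Proposition \ref{prop:ach} gives $\Ea\geq E^1$. We show that there is a $\beta_0>0$ such that, for $\R\in\mathcal N$ and $0<\beta\leq\beta_0$,
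\begin{equation}\label{eq:goal}
\Ea(\R)>\beta\quad\Longrightarrow\quad E^1(\R)\geq\beta.
\end{equation}
This proves the theorem, since $E^1<\beta_0$ near $\R^\circ$.

Take codes with average error at most $\exp(-n\beta')$, where $\beta'>\beta$. Pass to $\delta$-regular subcodes. This changes the rates and the exponent by $o(1)$. In this subsection, $o(1)$ denotes a term that vanishes when $n\to\infty$ and then $\delta\to0$, with $\beta$ and $\beta'$ fixed. The design $P$ and the number $d$ may vary with $n$ and $\delta$.

First apply Lemma \ref{lem:count} with $h=1$, $\theta=0$, and $j=D(W(\cdot|x_1,x_2)\|Q_k)$. The resulting type has $\kappa=o(1)$ and $I_k(\tau,W)\leq\E_\tau j=I_k(P)+o(1)$. Thus \eqref{eq:fanod} with $V=W$ gives
\begin{equation}\label{eq:base}
R_k\leq I_k(P)-d\,\mathbf1\{k=3\}+o(1).
\end{equation}
In particular, we may assume that $I_k(P)\geq R_k-c_0\geq c_0$.

For each $k$, choose $\rho_k$ by Lemma \ref{lem:tilt}(b). We claim that
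\begin{equation}\label{eq:margin}
\mu_k(P)\geq d\,\mathbf1\{k=3\}-L\rho_k^{1/8}d-o(1).
\end{equation}
Fix $k$, write $\rho=\rho_k$, and use the notation of that lemma. Put
\[
F=\Psi_k^1(\rho,P)-\beta/\rho=B_k(\tau^*,V^*)=\beta+\E_{\tau^*V^*}\ell.
\]
Then $\mu_k(P)=F-R_k$ and $F\geq I_k(P)-L\rho$. If $d\geq\rho^{7/8}$, then \eqref{eq:margin} follows from \eqref{eq:base}. We may therefore assume that $d<\rho^{7/8}$.

Apply Lemma \ref{lem:count} to $\tau^*$, with $\theta=L\rho$ and $j=\sum_yV^*\ell$ on the support of $P$. Set $j=0$ elsewhere. Let $\tau$ be the resulting type, which is a coupling of $P$, and put
\[
\Delta=\E_\tau j-\E_{\tau^*}j,\qquad z=\rho^{1/4}d.
\]
By \eqref{eq:stat} and the bound on $d$,
\begin{equation}\label{eq:squares}
\Delta^2+z^2\leq L\rho^{11/8}d+o(1).
\end{equation}

We adjust the test channel to compensate for $\Delta$. On the support of $P$, let $V=V^*+\sigma(W-Q)$, and let $V=W$ elsewhere. Choose the scalar $\sigma$ so that
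\begin{equation}\label{eq:shift}
\E_{\tau V}\ell=\E_{\tau^*V^*}\ell+z.
\end{equation}
For small $\beta_0$, the coefficient of $\sigma$ in this equation is
\[
\E_\tau\sum_y(W-Q)\ell\geq\E_{\tau W}\ell\geq F-\beta+\Delta-L\rho\geq c_0/2.
\]
Hence $|\sigma|\leq L(|\Delta|+z)$. It follows that $V$ is a channel close to $W$, and that $D(V\|V^*|\tau)\leq L(\Delta^2+z^2)$.

The functions $f_1,f_2$ in \eqref{eq:stationary} have the same means under $\tau$ and $\tau^*$. Thus \eqref{eq:shift} gives
\[
\E_{\tau V}\log\frac{hV^*}W=\beta-\frac\rho{1+\rho}\,z.
\]
Combining this with \eqref{eq:kappa} and \eqref{eq:squares}, we obtain
\begin{align*}
\kappa+D(V\|W|\tau)
&=\E_{\tau V}\log\frac{hV^*}W+D(V\|V^*|\tau)+L\rho^{3/2}d+o(1)\\
&\leq\beta-\tfrac12\rho^{5/4}d+L\rho^{11/8}d+o(1)\\
&\leq\beta+o(1),
\end{align*}
provided that $\beta_0$ is small.

The mean error over the pairs of type $\tau$ is at most $\exp(-n[\beta'-\kappa-o(1)])$. Since $\beta'>\beta$, the hypothesis of Lemma \ref{lem:fano} holds. Also,
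\[
I_k(\tau,V)\leq D(V\|Q|\tau)=D(V\|W|\tau)+\E_{\tau V}\ell.
\]
Therefore \eqref{eq:fanod} and \eqref{eq:shift} give
\[
R_k\leq F+z-d\,\mathbf1\{k=3\}+o(1),
\]
which proves \eqref{eq:margin}.

Finally, apply Lemma \ref{lem:balance} with $a=L\beta^{1/16}d$ and $\nu_k=\mu_k(P)+|o(1)|$. Since $d\leq L$, its hypotheses follow from \eqref{eq:margin} when $\beta_0$ is small. We obtain a mixture of designs whose three margins are at least $-o(1)$. Thus $E^1(\R)\geq\beta-o(1)$, and \eqref{eq:goal} follows.

\subsection{Theorem \ref{thm:bit} (The benefit of one bit)}\label{pf:bit}

The vectors $(I_1(P),I_2(P),I_3(P),\vp_3(P))$ form a compact set. So for $\R$ near $\R^\circ$, every design with $I_k(P)\geq R_k$ for all $k$ has $\vp_3(P)\geq c$. By Theorem \ref{thm:none}, we may assume that $\Ea(\R)=E^1(\R)$ and that this number is small. There is nothing to prove if it is zero.

Fix $\alpha\in(0,1)$ with $2\alpha\log|\X_i|<C^i_{\mathrm{in}}$ for both $i$, and let $\eta>0$ be small. Put $\beta=E^1(\R)/(1+\eta)$, and choose $P$ with $E^1(\R,P)>\beta$. Choose each $\rho_k$ by Lemma \ref{lem:tilt}(b). The minimizer there has $A^1=\beta$, so it must have $B_k>R_k$. Thus the margins of $P$ at exponent $\beta$ are positive. With the same $\rho_k$, its margins $\mu_k(P)$ at exponent $(1+\eta)^2\beta$ are at least $-L\eta\sqrt\beta$. Put
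\[
\nu_k=\mu_k(P)+\alpha\big[\Psi^2_k(\rho_k,P)-\Psi^1_k(\rho_k,P)\big].
\]
The bracket is nonnegative. For $k=3$, Lemma \ref{lem:tilt}(a) shows that it equals $\rho_3\vp_3(P)/4+O(\rho_3^2)\geq c\sqrt\beta$. If $\eta$ is small in terms of $\alpha$, then Lemma \ref{lem:balance} applies with $a=L\eta\sqrt\beta$ and provides $P'$ and $\lambda$.

Mix two copies of $P$ and one of $P'$, with weights $(1-\lambda)\alpha$, $(1-\lambda)(1-\alpha)$, and $\lambda$. Let $\mathcal U_0$ correspond to the first copy, and apply Proposition \ref{prop:ach} with $K=2$. As in \eqref{eq:dual}, the resulting exponent is at least
\[
(1+\eta)^2\beta+\min_k\rho_k\big[(1-\lambda)\nu_k+\lambda\mu_k(P')\big]\geq(1+\eta)\Ea(\R).
\]
Any positive output rates carry one bit for large $n$, and $\Ea(\R)>0$ in the interior of $\mathscr C$. The discontinuity follows.

\subsection{Corollary \ref{cor:generic} (Almost every channel)}

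Almost every $W$ is nondegenerate, so we restrict attention to such channels.

(a) For fixed $x_2$, the capacity of $W(\cdot|\cdot,x_2)$ is a convex function of its entries, and it attains its minimum, zero, on a null set. All of its level sets are therefore null. By Fubini's theorem, almost every $W$ has a unique $x_2$ for which this capacity is $C_1$. Then $R_1=C_1$ forces $R_2=0$. Similarly, $R_2=C_2$ forces $R_1=0$.

If a boundary point with positive rates lies in the time-division triangle, then convexity forces $\mathscr C$ to equal that triangle. Otherwise every such point is admissible, and Theorem \ref{thm:none} applies.

(b) A point that achieves $\Cs>\max\{C_1,C_2\}$ lies outside the triangle, so it is admissible by (a). Every component $p$ of a design that achieves it is a product distribution that achieves $\Cs$. The supports of its factors have sizes $s_1,s_2\geq2$.

Write $W_x$ for the row at $x=(x_1,x_2)$, and put $Q=pW$. By the first-order optimality conditions, $D(W_x\|Q)$ has constant row and column means on the support. So $\vp_3(p)=0$ implies that, for some number $b$,
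\begin{equation}\label{eq:level}
D(W_x\|Q)=b\quad\text{for all }x\text{ in the support of }p.
\end{equation}
We show that these $s_1s_2$ equations have linearly independent differentials in $W$.

Consider perturbations of $W$ that keep $Q$ fixed. A linear dependence with coefficients $a_x$ would make $a_x\log(W_x/Q)/p(x)$ the same vector for all $x$, modulo constant vectors. For $x\neq x'$, however, \eqref{eq:level} gives
\[
\langle\log(W_x/Q),W_{x'}-W_x\rangle=-D(W_{x'}\|W_x)<0.
\]
So, modulo constants, the vectors $\log(W_x/Q)$ are nonzero, and no two are positive multiples of each other. If one $a_x$ were nonzero, then all would be. Two of them would have the same sign, which is a contradiction.

For fixed supports, the solutions $(W,p,b)$ of \eqref{eq:level} therefore form a manifold. Its dimension is less than that of the space of channels by
\[
s_1s_2-(s_1+s_2-2)-1=(s_1-1)(s_2-1)>0.
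\]
Its projection onto the space of channels is null, and there are finitely many supports. Hence the hypothesis of Theorem \ref{thm:bit} holds for almost every $W$ with $\Cs>\max\{C_1,C_2\}$.

\subsection{Proposition \ref{prop:factor} (The size of the gain)}\label{pf:factor}

Both users are active under the unique maximizer $p$. Thus $\Cs>\max\{C_1,C_2\}$, and $\R^\circ$ is admissible. By Theorems \ref{thm:none} and \ref{thm:neg}, it suffices to show that $E^K(\R)\sim g^2/(2v)$, where $v=\vn+\vp/K>0$.

For the lower bound, use \eqref{eq:dual} and Lemma \ref{lem:tilt}(a) with $P=p$, small fixed $\rho_1,\rho_2$, and $\rho_3=g/v$.

For the upper bound, only designs with $I_3(P)>\Cs-g$ matter. As $g\to0$, their components concentrate at $p$, so their two variances converge uniformly to $\vn$ and $\vp$. For a suitable $\rho=(1+o(1))g/v$, the pair $(\tau,V)$ in Lemma \ref{lem:tilt}(a) has $B_3\leq R_3$ and $A^K=(1+o(1))g^2/(2v)$.

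To see that the ratio is unbounded, take binary inputs and $\Y=\{0,1\}^2$. The channel swaps its two input bits with probability $q<1/2$. It then replaces the result by a uniform pair with probability $r>0$. For $(q,r)$ near $(1/2,0)$, this channel is nondegenerate.

At $(q,r)=(1/2,0)$, the channel is equivalent to the binary adder channel, whose sum-capacity is achieved only by uniform inputs. With $\Pr(X_i=1)=\frac12+\epsilon_i$, its mutual information is, to second order,
\[
\tfrac32\log2-(\epsilon_1+\epsilon_2)^2+2(\log2)\epsilon_1\epsilon_2.
\]
The quadratic part is negative definite. As $(q,r)\to(1/2,0)$, the mutual information converges uniformly, and its second derivatives converge uniformly near the uniform inputs. Nearby channels therefore have a unique maximizer. It is uniform, because the channel is symmetric under complementing all bits.

The point $\R^\circ=(\Cs/2,\Cs/2)$ satisfies the hypotheses, since $\Cs/2\to\frac34\log2$ and $I_i(p)\to\log2$. Finally, $\vn\to0$, while $\vp\to(\log2)^2/4$.

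\section{Conclusion}

For nondegenerate MACs near admissible boundary points, Theorem \ref{thm:none} shows that separate encoders cannot improve on the exponent of random constant-composition codes. Avoiding unusual codeword pairs costs them more than it gains. Theorem \ref{thm:neg} shows that, near the boundary, negligible cooperation removes the effect of these pairs and gives no further gain in exponent. When the pairing variance is positive, one bit already gives a strict improvement. The average-error reliability function is then discontinuous in the CF output rates, although the average-error sum-capacity is continuous.

Several cases remain open. Our converse without cooperation uses (N1), so it does not cover channels with fewer outputs than input pairs. We have not determined how far into the capacity region it extends. For $1<K<\infty$, we have only a lower bound on the exponent of $K$-signal codes.

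\end{document}
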